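\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Sl}{\widehat{\Sigma}_{\lambda}}
\newcommand{\CG}[1]{\hat{\beta}^{\mathrm{CG}}_{\lambda,#1}}
\newcommand{\GF}[1]{\hat{\beta}^{\mathrm{GF}}_{\lambda,#1}}
\newcommand{\GD}[1]{\hat{\beta}^{\mathrm{GD}}_{\lambda,\eta,#1}}
\newcommand{\risk}[1]{\mathcal{R}^{\mathrm{in}}_{\lambda,\gamma}(#1)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
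\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\scapro}[2]{\langle}{\rangle}{#1,#2}

\begin{document}

\title{A short proof of the risk comparison between\\ conjugate gradients and gradient flow in ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the theorem of Hucker, Rei\ss{} and Stark which bounds the prediction risk of conjugate gradients in ridge regression by that of gradient flow after a change of time. Its known proof rests on the zeros of the residual polynomials, on an inequality of Nemirovskii and on a special error decomposition. We give a short proof that needs none of these. Gradient descent iterates are convex combinations of conjugate gradient iterates, so Jensen's inequality compares the residuals of the two methods. This confines the conjugate gradient estimator to an explicit ball around a linear estimator, and the usual bias--variance formula finishes the proof. The constant improves, and the same argument covers gradient descent with a positive step size.
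\end{abstract}

\section{Introduction}

The conjugate gradient (CG) method of \citet{HesSti1952} chooses its step sizes from the data, so that its iterates are non-linear estimators. Since the work of \citet{Nem1986}, their regularising effect has been studied through the zeros of the residual polynomials, see \citet[Chapter~7]{EngHanNeu1996} for deterministic and \citet{BlaKra2016} for random noise. \citet{HucRei2025} extended this theory to linearly interpolated iterates and derived an error decomposition adapted to it. On this basis, \citet{HucReiSta2025} proved that the risk along the CG path in ridge regression is at most an explicit multiple of the risk along the gradient flow (GF) path. Their theorem complements the comparison of GF with ridge regression by \citet{AliKolTib2019}. Our purpose is to give it a simpler proof.

The setting is the linear model
\begin{equation*}
y=X\beta_0+\eps,\qquad \E[\eps\,|\,X]=0,\quad \E[\eps\eps^\top\,|\,X]=\sigma^2I_n,
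\end{equation*}
with a design matrix $X\in\R^{n\times p}$ of arbitrary rank. Both CG and GF start at zero and minimise, for a fixed $\lambda\ge0$, the ridge criterion
\begin{equation}\label{EqRidge}
\beta\mapsto\tfrac1{2n}\norm{y-X\beta}^2+\tfrac\lambda2\norm{\beta}^2.
\end{equation}

The proof in \cite{HucReiSta2025}, the only one we know of, imports four results from \cite{HucRei2025}. The zeros of the interpolated residual polynomials are located by the theory of orthogonal polynomials (Lemma~4.5 there). Nemirovskii's inequality, extended to non-integer indices, removes the part of the polynomial beyond its first zero (Proposition~4.6). Convexity and log-concavity bound the remaining part (Lemma~4.7). Finally, the loss is decomposed at this random zero (Proposition~5.2).

We work directly with the recursions of the algorithm and use only that their coefficients are non-negative and that the gradients are orthogonal. An induction bounds the residual polynomial from below near the origin (Lemma~\ref{LemLower}). Jensen's inequality shows that the CG residual is no longer than the GF residual (Lemma~\ref{LemResidual}). By expanding one square, we conclude that CG is close to a \emph{linear} estimator for every realisation of the noise (Proposition~\ref{PropBall}). The comparison of risks (Theorem~\ref{ThmMain}) then requires only expectations of quadratic forms.

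The inequalities in the two lemmas are known. The first is part of \cite[Lemma~4.7]{HucRei2025}, where it is attributed to \citet{Lou1989}, and the second follows from Proposition~4.6 and Lemma~4.7 of \cite{HucRei2025}. Our contribution is to prove them without reference to zeros and to show that they suffice. Reading a three-term recurrence as a random walk, as we do for Lemma~\ref{LemResidual}, goes back to \citet{KarMcG1959}. The underlying sign pattern of the Lanczos matrix was used by \citet{Dru2008} and \citet{Fro2009} to prove monotone convergence for matrix functions. The time change, the condition on the target vector and the final estimate of the spectral constant are taken from \cite{HucReiSta2025}.

Section~\ref{SecPrelim} defines the estimators, Section~\ref{SecError} contains the proof, and Section~\ref{SecConclusion} concludes.

\section{Gradient flow and conjugate gradients}\label{SecPrelim}

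We mostly follow the notation of \cite{HucReiSta2025}. Vectors carry the Euclidean norm and matrices the spectral norm. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Let $s_1\ge\dots\ge s_p\ge0$ be the eigenvalues of $\Sh=\frac1nX^\top X$, put $\Sl=\Sh+\lambda I_p$ and assume $\norm{\Sl}=s_1+\lambda>0$. Functions of $\Sl$ are defined spectrally, and negative powers refer to the pseudoinverse. Set
\begin{equation*}
y_\lambda=\tfrac1n\Sl^{-1/2}X^\top y,\qquad \beta_\lambda=\Sl^{-1}\Sh\beta_0 .
\end{equation*}
Then $y_\lambda$ lies in the range of $\Sl$, and \eqref{EqRidge} equals $\frac12\norm{\Sl^{1/2}\beta-y_\lambda}^2$ up to an additive constant. A \emph{residual filter} $R:[0,\infty)\to\R$ defines the estimator
\begin{equation}\label{EqFilter}
\hat\beta(R)\coloneqq\Sl^{-1/2}\big(I_p-R(\Sl)\big)y_\lambda,\quad\text{for which}\quad y_\lambda-\Sl^{1/2}\hat\beta(R)=R(\Sl)y_\lambda .
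\end{equation}
The $N$-th gradient descent iterate $\GD{N}$ with step size $\eta$ has the filter $(1-\eta x)^N$, and the gradient flow estimator $\GF{t}$ has the filter $G_t(x)\coloneqq e^{-tx}$.

The CG algorithm starts from $\CG{0}=0$ and $d_0=q_0=\frac1nX^\top y=\Sl^{1/2}y_\lambda$. As long as $q_{k-1}\ne0$, it computes
\begin{equation}\label{EqCG}
\CG{k}=\CG{k-1}+a_kd_{k-1},\qquad q_k=q_{k-1}-a_k\Sl d_{k-1},\qquad d_k=q_k+b_kd_{k-1}
\end{equation}
with $a_k=\norm{q_{k-1}}^2/\scapro{\Sl d_{k-1}}{d_{k-1}}>0$ and $b_k=\norm{q_k}^2/\norm{q_{k-1}}^2\ge0$. All these vectors lie in the range of $\Sl$, on which $\Sl$ is positive definite. The one result we quote is the basic property of CG \cite[Theorem~5:1]{HesSti1952}: the recursion is well defined, and the negative gradients $q_k$ satisfy
\begin{equation}\label{EqOrth}
\scapro{q_j}{q_k}=0,\qquad j\ne k.
\end{equation}
Hence the algorithm stops at an index $m\le p$ with $q_m=d_m=0$. We continue \eqref{EqCG} for $k>m$ with $a_k=1/\norm{\Sl}$ and $b_k=0$. This leaves the iterates constant and preserves \eqref{EqOrth}.

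Define polynomials by $R_0=D_0=1$ and
\begin{equation}\label{EqPoly}
R_k=R_{k-1}-a_kxD_{k-1},\qquad D_k=R_k+b_kD_{k-1},\qquad k\ge1.
\end{equation}
Comparison with \eqref{EqCG} gives $q_k=R_k(\Sl)q_0$, $d_k=D_k(\Sl)q_0$ and $\CG{k}=\hat\beta(R_k)$. Note that $R_k(0)=1$ and $D_k(0)=1+b_kD_{k-1}(0)\ge1$. For $u=k+\alpha$ with $\alpha\in[0,1]$ we interpolate as in \cite{HucRei2025}:
\begin{equation}\label{EqRho}
R_u\coloneqq(1-\alpha)R_k+\alpha R_{k+1},\qquad \CG{u}\coloneqq\hat\beta(R_u),\qquad \rho_u\coloneqq-R_u'(0)=\rho_k+\alpha a_{k+1}D_k(0).
\end{equation}
Thus $u\mapsto\rho_u$ is an increasing, piecewise linear bijection of $[0,\infty)$. The time change of \cite{HucReiSta2025} is
\begin{equation}\label{EqTau}
\tau_t\coloneqq u\wedge m,\quad\text{where }\rho_u=2t,\quad\text{so that}\quad\CG{\tau_t}=\CG{u}.
\end{equation}

In \cite{HucReiSta2025} it is assumed that $q_0$ has a non-zero component in each of the $\tilde p$ eigenspaces of $\Sh$. Then $m=\tilde p$, and a polynomial $R$ of degree at most $\tilde p$ with $R(0)=1$ is determined by $\hat\beta(R)$. So $R_u$ for $u\le m$ and $\tau_t$ agree with the objects defined there. We shall not need this assumption.

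\section{Error analysis}\label{SecError}

\subsection{Error of linear estimators}

For a target vector $\gamma\in\R^p$, which may depend on $X$, the regularised in-sample prediction risk is
\begin{equation*}
\risk{\hat\beta}\coloneqq\E\big[\norm{\Sl^{1/2}(\hat\beta-\gamma)}^2\,\big|\,X\big].
\end{equation*}
We abbreviate
\begin{equation*}
f\coloneqq\Sl^{1/2}\beta_\lambda,\qquad h\coloneqq\Sl^{1/2}(\gamma-\beta_\lambda),\qquad V\coloneqq\Sl^{-1}\Sh .
\end{equation*}
Given $X$, the vector $y_\lambda$ has mean $f$ and covariance matrix $\frac{\sigma^2}nV$. For a deterministic filter $R$, \eqref{EqFilter} therefore gives the bias--variance formula
\begin{equation}\label{EqBV}
\risk{\hat\beta(R)}=\norm{R(\Sl)f+h}^2+\tfrac{\sigma^2}n\trace\big((I_p-R(\Sl))^2V\big).
\end{equation}
We shall apply it to $G_t$ and to the filter
\begin{equation*}
L_t(x)\coloneqq(1-2tx)_+ .
\end{equation*}

\subsection{Linear approximation of conjugate gradients}

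The results of this subsection hold for every $X$ and $y$. The first uses only the signs of $a_k$ and $b_k$.

\begin{lemma}\label{LemLower}
If $u,x\ge0$ and $\rho_ux\le1$, then $1-\rho_ux\le R_u(x)\le1$.
\end{lemma}

\begin{proof}
Fix $x$. We prove the claim by induction, together with $0\le D_k(x)\le D_k(0)$ for integers $k$ with $\rho_kx\le1$. Both hold at index $0$. Suppose that they hold at $k$, and let $u=k+\alpha$ with $\alpha\in(0,1]$ and $\rho_ux\le1$. By \eqref{EqPoly} and \eqref{EqRho},
\begin{equation*}
0\le R_k(x)-R_u(x)=\alpha a_{k+1}xD_k(x)\le(\rho_u-\rho_k)x,
\end{equation*}
which gives the claim at $u$. If $\alpha=1$, we obtain $0\le R_{k+1}(x)\le1$, and \eqref{EqPoly} yields $0\le D_{k+1}(x)\le D_{k+1}(0)$.
\end{proof}

The second result is the core of the proof.

\begin{lemma}\label{LemResidual}
For all $u\ge0$ we have $\norm{R_u(\Sl)y_\lambda}\le\norm{\exp(-\rho_u\Sl/2)y_\lambda}$.
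\end{lemma}

\begin{proof}
Define a continuous, piecewise linear function $F$ on $[0,\infty)$ by $F(\rho_u)\coloneqq\scapro{R_u(\Sl)y_\lambda}{y_\lambda}$. For integer $k$, the iterate $\CG{k}$ lies in the span of $q_0,\dots,q_{k-1}$, so \eqref{EqFilter} and \eqref{EqOrth} give
$F(\rho_k)-\norm{R_k(\Sl)y_\lambda}^2=\scapro{q_k}{\CG{k}}=0$.
By convexity of the squared norm, $\norm{R_u(\Sl)y_\lambda}^2\le F(\rho_u)$ follows for all $u$.

By \eqref{EqCG}--\eqref{EqRho}, the slope of $F$ on $[\rho_k,\rho_{k+1}]$ is
\begin{equation*}
-\frac{\scapro{d_k}{q_0}}{D_k(0)}=-\frac{b_1\cdots b_k}{D_k(0)}\,\norm{q_0}^2 .
\end{equation*}
It is non-decreasing in $k$ because $D_k(0)\ge b_kD_{k-1}(0)$. Hence $F$ is convex.

Next, \eqref{EqPoly} gives $xR_k=xD_k-b_kxD_{k-1}$ and $xD_{k-1}=(R_{k-1}-R_k)/a_k$, whence
\begin{equation}\label{EqWalk}
(1-\eta x)R_k=\frac{\eta}{a_{k+1}}R_{k+1}+\Big(1-\frac{\eta}{a_{k+1}}-\frac{\eta b_k}{a_k}\Big)R_k+\frac{\eta b_k}{a_k}R_{k-1},
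\end{equation}
where the terms with $b_k$ are absent for $k=0$. Take $\eta=\rho_u/N$. Since $a_k$ and $b_k$ assume only finitely many values, the right-hand side is a convex combination for all $k$ once $N$ is large. Applying \eqref{EqWalk} $N$ times, starting from $R_0=1$, we find probability weights $\pi_0,\dots,\pi_N$ with
\begin{equation}\label{EqMixture}
(1-\eta x)^N=\sum_{k=0}^N\pi_kR_k(x).
\end{equation}
Differentiation at $x=0$ shows $\rho_u=\sum_k\pi_k\rho_k$. By Jensen's inequality,
\begin{equation}\label{EqJensen}
\norm{R_u(\Sl)y_\lambda}^2\le F(\rho_u)\le\sum_{k=0}^N\pi_kF(\rho_k)=\scapro{(I_p-\eta\Sl)^Ny_\lambda}{y_\lambda}.
\end{equation}
The claim follows as $N\to\infty$.
\end{proof}

Together, the lemmas place the CG estimator in a ball around $\hat\beta(L_t)$.

\begin{proposition}\label{PropBall}
For all $t\ge0$ we have
\begin{equation*}
\norm{\Sl^{1/2}(\CG{\tau_t}-\hat\beta(L_t))}^2\le\norm{G_t(\Sl)y_\lambda}^2-\norm{L_t(\Sl)y_\lambda}^2 .
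\end{equation*}
\end{proposition}

\begin{proof}
Let $\rho_u=2t$. By \eqref{EqFilter} and \eqref{EqTau}, the left-hand side is $\norm{(R_u-L_t)(\Sl)y_\lambda}^2$. Lemma~\ref{LemLower} gives $R_u\ge L_t$ wherever $L_t>0$. Thus $R_uL_t\ge L_t^2$, that is, $(R_u-L_t)^2\le R_u^2-L_t^2$ on all of $[0,\infty)$. Now apply Lemma~\ref{LemResidual}.
\end{proof}

\subsection{Main results}

We recall the spectral constant of \cite{HucReiSta2025}. For $i\in\{2,\dots,p\}$ put
\begin{equation*}
c_\lambda(i)\coloneqq\Big(\sum_{j\ge i}s_j\Big)\Big(\sum_{j<i}\frac{(s_i+\lambda)s_j}{s_j+\lambda}+\sum_{j\ge i}\frac{(s_j+\lambda)s_j}{s_{i-1}+\lambda}\Big)^{-1},
\end{equation*}
with $c_\lambda(i)\coloneqq0$ if $s_i=0$. Let $t\ge(2\norm{\Sl})^{-1}$. If $2t(s_p+\lambda)\ge1$, set $C_{t,\lambda}\coloneqq0$. Otherwise set
\begin{equation*}
C_{t,\lambda}\coloneqq c_\lambda(i_t)\quad\text{with}\quad i_t\coloneqq\min\{j\,|\,2t(s_j+\lambda)<1\}\in\{2,\dots,p\}.
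\end{equation*}
The following is the main theorem of \cite{HucReiSta2025}, with $4+2C_{t,\lambda}$ in place of the factor $4(1+C_{t,\lambda})$ obtained there.

\begin{theorem}\label{ThmMain}
Let $t\ge(2\norm{\Sl})^{-1}$ and suppose that
\begin{equation}\label{EqCond}
\scapro{\Sl\exp(-t\Sl)\beta_\lambda}{\gamma-\beta_\lambda}\ge0 .
\end{equation}
Then
\begin{equation}\label{EqMain}
\risk{\CG{\tau_t}}\le\frac{4+2C_{t,\lambda}}{(1-e^{-1/2})^2}\,\risk{\GF{t}} .
\end{equation}
Moreover, $c_\lambda(i)\le c_0(i)$ holds for all $i$.
\end{theorem}

\begin{remark}\label{RemReading}
Condition~\eqref{EqCond} holds for all $t$ if $\gamma=\beta_{\lambda'}$ with $\lambda'\in[0,\lambda]$. Indeed, in an eigenbasis of $\Sh$ the coordinates of $\beta_\lambda$ and of $\gamma-\beta_\lambda$ are then non-negative multiples of those of $\beta_0$.

Our formulation makes two points in the statement of \cite{HucReiSta2025} precise. First, the condition on $\gamma$ is written there with half the value of $\rho$ at the CG index in place of $t$. At the index $\tau_t$ this is exactly \eqref{EqCond} as long as $2t\le\rho_m$, and for larger $t$ it has to be read as \eqref{EqCond}. Second, the last assertion is written there as $C_{t,\lambda}\le C_{t,0}$ and is proved with the same index $i_t$ on both sides, as here. Example~\ref{ExReading} shows that both readings are necessary.
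\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Write $G=G_t(\Sl)$, $L=L_t(\Sl)$ and $W=I_p-L$. These matrices commute with each other and with $V$, and in the positive semi-definite order
\begin{equation}\label{EqFilterBounds}
0\le L\le G,\qquad G^2-L^2\le W,\qquad 0\le(1-e^{-1/2})W\le I_p-G .
\end{equation}
For eigenvalues $x$ with $v=2tx\le1$ this follows from $1-v\le e^{-v/2}$, from $e^{-v}\le1-v+v^2$ and from the concavity of $1-e^{-v/2}$, respectively. For $v>1$ it is immediate.

We use $\norm{a+b}^2\le2\norm a^2+2\norm b^2$, Proposition~\ref{PropBall} and formula \eqref{EqBV} for $L_t$ to obtain
\begin{align}
\risk{\CG{\tau_t}}&\le2\E\big[\norm{Gy_\lambda}^2-\norm{Ly_\lambda}^2\,\big|\,X\big]+2\risk{\hat\beta(L_t)}\notag\\
&=2\norm{Gf}^2-2\norm{Lf}^2+2\norm{Lf+h}^2+\tfrac{2\sigma^2}n\trace\big((G^2-L^2+W^2)V\big)\notag\\
&\le4\norm{Gf}^2+4\norm h^2+\tfrac{2\sigma^2}n\trace\big((W+W^2)V\big).\label{EqUpper}
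\end{align}
Condition~\eqref{EqCond} says that $\scapro{Gf}{h}\ge0$. Hence \eqref{EqBV} for $G_t$ and \eqref{EqFilterBounds} give
\begin{equation}\label{EqLowerGF}
\risk{\GF{t}}\ge\norm{Gf}^2+\norm h^2+(1-e^{-1/2})^2\tfrac{\sigma^2}n\trace(W^2V).
\end{equation}
By \eqref{EqUpper} and \eqref{EqLowerGF}, the bound \eqref{EqMain} follows from
\begin{equation}\label{EqTrace}
\trace\big((W-W^2)V\big)\le C_{t,\lambda}\trace(W^2V),
\end{equation}
which we check as in \cite{HucReiSta2025}. The eigenvalues of $W$ are $2t(s_j+\lambda)\wedge1$. If $2t(s_p+\lambda)\ge1$, then $W=I_p$ and the left-hand side vanishes. Otherwise, with $i=i_t$,
\begin{equation*}
\trace\big((W-W^2)V\big)\le2t\sum_{j\ge i}s_j,\qquad
\trace(W^2V)=2t\Big(\sum_{j<i}\frac{(2t)^{-1}s_j}{s_j+\lambda}+\sum_{j\ge i}\frac{(s_j+\lambda)s_j}{(2t)^{-1}}\Big),
\end{equation*}
and $s_i+\lambda<(2t)^{-1}\le s_{i-1}+\lambda$ yields \eqref{EqTrace}. Finally, $c_\lambda(i)\le c_0(i)$ holds because $\frac{a+\lambda}{b+\lambda}\ge\frac ab$ for $0<a\le b$.
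\end{proof}

If we omit the limit in Lemma~\ref{LemResidual}, the same proof compares CG with gradient descent.

\begin{corollary}\label{CorGD}
Let $0<\eta\le1/\norm{\Sl}$ and $t=N\eta\ge(2\norm{\Sl})^{-1}$ for an integer $N$. If \eqref{EqCond} holds with $(I_p-\eta\Sl)^N$ in place of $\exp(-t\Sl)$, then \eqref{EqMain} holds with $\GD{N}$ in place of $\GF{t}$.
\end{corollary}

\begin{proof}
Evaluate \eqref{EqWalk} at $\Sl$, apply it to $q_0$ and take the scalar product with $q_k$. For $k<m$ this shows that the middle weight equals $1-\eta\scapro{\Sl q_k}{q_k}/\norm{q_k}^2\ge0$. For $k\ge m$ it equals $1-\eta\norm{\Sl}\ge0$. So \eqref{EqJensen} holds for $\rho_u=2t$ with $2N$ steps of size $\eta$. It gives $\norm{R_u(\Sl)y_\lambda}\le\norm{Gy_\lambda}$ for $G=(I_p-\eta\Sl)^N$, and hence Proposition~\ref{PropBall} with this $G$. Since $L\le G\le\exp(-t\Sl)$, the bounds \eqref{EqFilterBounds} persist, and the proof of Theorem~\ref{ThmMain} applies unchanged.
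\end{proof}

It remains to justify the two readings in Remark~\ref{RemReading}. The proofs above do not depend on this.

\begin{example}\label{ExReading}\
\begin{enumerate}
\item[(i)] Let $\lambda=0$ and $\Sh=\diag(2,1)$, and let the errors be Gaussian. Almost surely $m=2$ and $\rho_m=3/2$. For $t>3/4$ take $\beta_0=(e^{3t/2},e^t)^\top$ and $\gamma=\beta_0+(2e^{-t/2},-1)^\top$. Then
\begin{equation*}
\scapro{\Sh\exp(-r\Sh)\beta_0}{\gamma-\beta_0}=e^{t-r}(4e^{-r}-1)>0\quad\text{for all }r\in[0,\rho_m/2].
\end{equation*}
The CG estimator at $\tau_t=m$ is unbiased for $\beta_0$, so its risk is at least $\norm h^2\ge1$. The GF risk is at most $18e^{-t}+2\sigma^2/n$, and $C_{t,0}=0$. For large $t$ and small $\sigma$ the comparison would therefore fail if \eqref{EqCond} were imposed only at times up to $\rho_m/2$.

\item[(ii)] Let $s_1=2$, $s_2=1$, $s_3=\dots=s_{102}=0.01$ and $(2t)^{-1}=1.01$. For $\lambda=0.01$ we have $i_t=3$ and $c_\lambda(3)>16$, whereas for $\lambda=0$ we have $i_t=2$ and $c_0(2)<2$. So $C_{t,\lambda}\le C_{t,0}$ can fail if the index is recomputed at $\lambda=0$.

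Even so, \eqref{EqMain} remains valid with the recomputed $C_{t,0}$ whenever the latter is defined. With $v=2ts_j$ and $l=2t\lambda$, the $j$-th terms of the two traces in \eqref{EqTrace} are $v(1-v-l)_+$ and $v\big((v+l)\wedge(v+l)^{-1}\big)$. The first is at most, and the second at least, $(1+l)^{-1}$ times its value at $l=0$. Thus \eqref{EqTrace} for $\lambda=0$ implies \eqref{EqTrace} for every $\lambda$ with the constant $C_{t,0}$.
\end{enumerate}
\end{example}

\section{Conclusion}\label{SecConclusion}

The difficulty in analysing conjugate gradients is that the residual polynomial may be large on the upper part of the spectrum. Proposition~\ref{PropBall} shows that its values there need not be studied. The whole CG residual is no longer than that of gradient flow, and the lower part of the spectrum already contributes at least $\norm{L_t(\Sl)y_\lambda}^2$ to its squared length. What remains bounds all non-linear effects at once, for every target vector and both before and after termination. The residual inequality itself comes from \eqref{EqMixture}, which says that gradient descent is the average of conjugate gradients stopped at a random index.

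The noise enters only through the mean and covariance of $y_\lambda$. Since Proposition~\ref{PropBall} holds for every $y$ and its right-hand side is a fixed quadratic form, it may also serve as a starting point for deviation bounds or for correlated errors.

\end{document}
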